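# Minimax accuracy of bootstrap bandwidth selection in kernel density deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delaigle and Gijbels proved that a bootstrap bandwidth for the deconvolving kernel density estimator is consistent for the minimizer of the mean integrated squared error. We determine how accurately this minimizer can be estimated when the error law is known, the target density has smoothness $s>2$, and the kernel belongs to a family containing the usual one. For supersmooth errors of order $\lambda\le2$, with a restriction on $s$ when $\lambda$ is small, we obtain the minimax relative error, including its constant. For normal errors and the usual kernel it is of order $(\log\log n)^2/(\log n)^{s+1}$. A bootstrap selector with a data-driven pilot has asymptotically at most twice this error, and no selector that adapts to the smoothness can lower the factor two. For ordinary smooth errors, a debiased bootstrap with a pilot depending on $s$ attains the minimax rate. For the usual kernel we also prove consistency for every error law with a zero-free characteristic function and every density with a square integrable second derivative.

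*Key words and phrases:* adaptation, bandwidth selection, bootstrap, deconvolution, exact constant, minimax lower bound.

## 1 Introduction

We study the choice of the bandwidth when a density is estimated from observations blurred by additive noise. The estimator is the deconvolving kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990). The target is the bandwidth $h_n$ that minimizes its mean integrated squared error (MISE).

Several selectors are available. Cross-validation was shown to be asymptotically optimal by Hesse (1999) and Youndjé and Wells (2002), and Kent (2024) studies a stabilized version for a penalized estimator. Plug-in rules were developed by Delaigle and Gijbels (2002, 2004). Delaigle and Gijbels (2001) introduced a bootstrap selector $h_n^*$ and proved, in their Theorem 3, that $h_n^*/h_n\to1$ in probability. That theorem gives no rate. It confines the search to an interval around the unknown $h_n$, and its conditions are verified only for certain ordinary smooth errors.

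Without measurement error, lower bounds and root-$n$ selectors are known; see Hall and Marron (1991), Chiu (1991), Jones, Marron and Park (1991) and Fan and Marron (1992). With measurement error, the closest minimax results concern the estimation of $\int f_X^2$ (Butucea, 2007) and of the density itself (Fan, 1991; Butucea and Tsybakov, 2008). We know of no lower bound or optimal rate for bandwidth selection from contaminated data.

Our main result, Theorem 3, gives the exact minimax relative error for supersmooth errors and the exact price of not knowing the smoothness. It holds under a condition on the kernel and an inequality between the parameters, both satisfied by the usual kernel with normal or Cauchy errors. The rate has an unusual form, for the following reason. The derivative of the MISE involves only frequencies $|t|\le1/h$. Near $h_n$, the data are informative about all of these except a layer of relative width $\log\log n/\log n$, and the kernel gives that layer little weight. The rate therefore depends on how fast the Fourier transform of the kernel vanishes at the end of its support. Theorem 2 gives the minimax rates for ordinary smooth errors, and Theorem 1 proves consistency with an unrestricted search and weaker assumptions on the target density.

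Section 2 sets the notation and Section 3 defines the selectors. The results are stated in Section 4 and illustrated in Section 5. The Appendix contains the proofs.

## 2 Deconvolving kernel estimator

We observe $n$ independent copies of $Y=X+Z$, where $X$ has density $f_X$ and is independent of $Z$. The characteristic function $\varphi_Z$ is known and has no zeros. Let $\widehat\varphi_n$ be the empirical characteristic function of the sample and $k$ the Fourier transform of a symmetric kernel. The estimator is
$$\widehat f_X(x;h)=\frac1{2\pi}\int e^{-itx}k(ht)\frac{\widehat\varphi_n(t)}{\varphi_Z(t)}\,dt .$$
The *usual kernel* is the one with $k(u)=(1-u^2)_+^3$. Put
$$p(t)=\frac{|\varphi_X(t)|^2}{2\pi},\qquad w(t)=\frac1{2\pi|\varphi_Z(t)|^2},\qquad \theta=\theta(f_X)=\int (f_X'')^2=\int t^4p(t)\,dt .$$
Note that $p\le1/(2\pi)\le w$. By Parseval's identity, $\mathrm{MISE}(h)=M(h;p)$, where
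$$M(h;p)=\frac1n\int k^2(ht)\{w(t)-p(t)\}\,dt+\int\{1-k(ht)\}^2p(t)\,dt. \tag{2.1}$$
We write $B(h)$ for the last integral and $V(h)=\int k^2(ht)w(t)\,dt$. By $h_n=h_n(f_X)$ we mean any minimizer of (2.1) over $(0,\infty)$.

For rates we use the following versions of the two classical types of error.

**Definition 1.** Let $\varphi_Z$ be continuously differentiable for large $|t|$. The error is

(i) *ordinary smooth of order $\beta>0$* if $w(t)\asymp(1+|t|)^{2\beta}$ and $\varphi_Z'(t)/\varphi_Z(t)=O(1)$ as $t\to\infty$;

(ii) *supersmooth of order $\lambda\in(0,2]$* if, for some $a>0$, $(\log w)'(t)\sim a\lambda t^{\lambda-1}$ and $\varphi_Z'(t)/\varphi_Z(t)=O(t^{(\lambda-1)_+})$ as $t\to\infty$.

For $s>2$ and $Q,\theta_0>0$, let $\mathcal F=\mathcal F(s,Q,\theta_0)$ be the set of densities with
$$\|f\|_s^2:=\sup_{r>0}\,r^{2s}\int_{|t|>r}\frac{|\varphi_f(t)|^2}{2\pi}\,dt\le Q,\qquad \theta(f)\ge\theta_0 .$$
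The first constraint is satisfied on a Sobolev ball of order $s$. We always assume that $\mathcal F$ contains a density with $\theta(f)>\theta_0$.

## 3 Bootstrap selection of the bandwidth

### 3.1 Bootstrap estimator of the mean integrated squared error

Let $L$ be a pilot kernel and $g$ a pilot bandwidth. Set
$$\mathrm{MISE}^*(h)=M(h;p^*),\qquad p^*(t)=|\varphi_L(gt)|^2\,\widehat p(t),$$
where $\widehat p$ is one of
$$\widehat p_0=w\,|\widehat\varphi_n|^2,\qquad \widehat p_1=w\,\frac{n|\widehat\varphi_n|^2-1}{n-1}.$$
With $\widehat p_0$ this is formula (3.2) of Delaigle and Gijbels (2001). The *debiased* version $\widehat p_1$ omits the diagonal terms of $|\widehat\varphi_n|^2$, as is done in smoothed cross-validation (Hall, Marron and Park, 1992).

The selector $h_n^*$ is any measurable minimizer of $\mathrm{MISE}^*$ over $(0,\infty)$. The proofs show that a minimizer exists with probability tending to one; otherwise put $h_n^*=1$.

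### 3.2 Choice of the pilot bandwidth

For optimal accuracy we take $\varphi_L=1_{[-1,1]}$, so that $\widehat p$ is cut off at frequency $1/g$. In the error-free case, a cut-off of the empirical characteristic function was used by Chiu (1991).

For ordinary smooth errors we take
$$1/g=\tau:=n^{2/(4s+4\beta+1)}. \tag{3.1}$$

For supersmooth errors the data choose the cut-off. Put
$$T=\Big(\frac{\log n}{a}\Big)^{1/\lambda},\qquad \ell=\log T,\qquad J=\lceil\ell^2\rceil,\qquad \zeta=\min\Big(1-\lambda,\frac{1-\lambda}2\Big).$$
Since $w$ is eventually increasing, for large $n$ the equations
$$w(\tau_j)=nT^{-\zeta}e^{-j},\qquad j=1,\dots,J+1,$$
define positive numbers $\tau_1>\dots>\tau_{J+1}$. Let $I_j=\{t:\tau_{j+1}<|t|\le\tau_j\}$ and
$$\widehat\jmath=\min\Big\{j\le J:\int_{I_j}\widehat p>\ell^4e^{-j}\Big\},\qquad 1/g=\tau_{\widehat\jmath}, \tag{3.2}$$
with $\widehat\jmath=J$ if the set is empty. Thus we cut at the highest band that contains a significant signal, in the spirit of Lepski's method. The rule does not involve $s$, $Q$ or $\theta_0$.

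## 4 Accuracy of the bootstrap method

Condition A is used for consistency and Condition B for rates.

**Condition A:**

(A1) $k$ is real, even, continuous and compactly supported, and $\{1-k(u)\}/u^2\to\kappa\ne0$ as $u\to0$;

(A2) $L$ is real, and $\varphi_L$ is bounded, compactly supported and continuous at $0$, with $\varphi_L(0)=1$;

(A3) $g$ is nonrandom, $g\to0$ and $\int t^4|\varphi_L(gt)|^2w(t)\,dt=o(n)$.

**Condition B:**

(B1) $k(u)=\Psi(u^2)$ with $\Psi(y)=(1-y)_+^\alpha\Psi_0(y)$, where $\alpha\ge2$, $\Psi_0\in C^2[0,1]$ is positive and $\Psi_0(0)=1$;

(B2) $\Psi'<0$ on $[0,1)$ and $\Psi^2$ is convex on $[0,\infty)$.

Under Condition B, $\kappa=-\Psi'(0)$, and $k(u)\sim c_K(1-u)^\alpha$ as $u\uparrow1$, with $c_K=2^\alpha\Psi_0(1)$. This edge behaviour is known to govern the variance in supersmooth deconvolution (van Es and Uh, 2005).

### 4.1 Consistency and optimality results

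**Theorem 1.** *Assume $\theta(f_X)<\infty$ and Condition A, and use either $\widehat p_0$ or $\widehat p_1$.*

*(i) We have*
$$\mathrm E\sup_{h>0}\Big|\frac{\mathrm{MISE}^*(h)}{\mathrm{MISE}(h)}-1\Big|\to0 .$$

*(ii) If in addition $y\mapsto k^2(\sqrt y)$ is convex, or $w$ is regularly varying at infinity, then $h_n^*/h_n\to1$ in probability.*

In statements about $\mathcal F$, all constants and all $o$, $O$, $o_P$ and $O_P$ terms are uniform over $f_X\in\mathcal F$. Under Condition B define
$$m(u)=u^{-3}\frac{d}{du}\{1-k(u)\}^2,\qquad q(u)=-u\,(k^2)'(u),$$
$$b(h)=\frac{B'(h)}{h^3}=\int t^4m(ht)p(t)\,dt,\qquad v(h)=-\frac{V'(h)}{h^3}=\frac1{h^4}\int q(ht)w(t)\,dt .$$
Let $\theta_1=\sup_{\mathcal F}\theta$ and $H_n=\{h:\kappa^2\theta_0\le v(h)/n\le8\kappa^2\theta_1\}$. For supersmooth errors put $d=1/(\lambda\log n)$.

The following proposition reduces bandwidth selection to the estimation of $b$. We use it for both the upper and the lower bounds.

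**Proposition 1.** *Assume Condition B, $f_X\in\mathcal F$, and an error of one of the two types. Let $p^*$ be an even integrable function, random or not. Let $b^*$ be defined as $b$ with $p^*$ in place of $p$, and let $h^*$ minimize $M(\cdot;p^*)$. Suppose that*
$$\delta_0:=\int(1+t^2)|p^*-p|=o_P(1),\qquad \delta_1:=\sup_{0<h\le1}|b^*(h)-b(h)|=o_P(1).$$
*Then, with probability tending to one, $h_n,h^*\in H_n$ and*
$$\log\frac{h^*}{h_n}=\frac{b(h^*)-b^*(h^*)+O_P(n^{-3/5})}{S_n}. \tag{4.1}$$
*Here $S_n$ lies between two positive constants for ordinary smooth errors, and $S_n=\{4\kappa^2\theta+o_P(1)\}/d$ for supersmooth errors.*

Below, $\inf_{\tilde h}$ is taken over all selectors, including those that use $s$, $Q$ and $\theta_0$.

**Theorem 2.** *Assume Condition B and an ordinary smooth error of order $\beta$. Put*
$$\rho_n=\begin{cases}n^{-1/(4\beta+10)},&2<s\le9/4,\\ n^{-4(s-2)/(4s+4\beta+1)},&9/4\le s\le\beta+17/4,\\ n^{-1/2},&s\ge\beta+17/4.\end{cases}$$

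*(i) The debiased selector with pilot (3.1) satisfies $h_n^*/h_n-1=O_P(\rho_n)$, uniformly on $\mathcal F$.*

*(ii) For some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{f\in\mathcal F}P_f\big(|\tilde h/h_n-1|>c\rho_n\big)\ge1/3 .$$

For supersmooth errors, set $A=2s-5+2\alpha\lambda+\zeta$ and
$$r_n=\frac{\alpha c_KQ\,a^{2(s-2)/\lambda}}{4\kappa^2\lambda\theta_0}\Big(\frac A{\lambda^2}\Big)^{\alpha-1}\frac{(\log\log n)^{\alpha-1}}{(\log n)^{\alpha+2(s-2)/\lambda}} . \tag{4.2}$$

**Theorem 3.** *Assume Condition B, a supersmooth error of order $\lambda$, and $A>0$. Let $h_n^*$ use the pilot (3.2) and $\widehat p_1$. If $\lambda\ge1$, $\widehat p_0$ may be used instead. Let $0<\varepsilon<1$.*

*(i) We have*
$$\inf_{f\in\mathcal F}P_f\big(-\varepsilon r_n\le h_n^*/h_n-1\le(2+\varepsilon)r_n\big)\to1 .$$
*Consequently $\tilde h=(1-r_n)h_n^*$ satisfies $\sup_{\mathcal F}P_f(|\tilde h/h_n-1|>(1+\varepsilon)r_n)\to0$.*

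*(ii) We have*
$$\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{f\in\mathcal F}P_f\big(|\tilde h/h_n-1|>(1-\varepsilon)r_n\big)\ge1/2 .$$

*(iii) Let $s'>s$. Suppose that a selector satisfies $\tilde h/h_n-1=o_P(r_n)$ uniformly on $\mathcal F(s',Q',\theta_0)$, for every $Q'$. Then*
$$\sup_{f\in\mathcal F}P_f\big(|\tilde h/h_n-1|>(2-\varepsilon)r_n\big)\to1 .$$

By (i) and (ii), $r_n$ is the exact minimax relative error. Any selector that is rate optimal on the classes of some higher smoothness satisfies the hypothesis of (iii), and so has maximal error at least $2r_n$ asymptotically. The single selector $h_n^*$ attains this bound on all classes with $A>0$ simultaneously.

### 4.2 Verifying the conditions

Every kernel with $k(u)=(1-u^2)_+^\alpha$, $\alpha\ge2$, satisfies (A1), Condition B and the convexity condition of Theorem 1. For the usual kernel, $\alpha=\kappa=3$ and $c_K=8$.

Condition (A3) is Condition (C4) of Delaigle and Gijbels (2001). For any error law it holds when $g\to0$ slowly enough. Their Conditions (C1)–(C3), the bounds on four derivatives of $f_X$ and the twelve moments of the kernel are not needed. Their proof also assumes that the minimum of the MISE stays strictly separated as $n\to\infty$. Theorem 1(ii) replaces this assumption by either of two checkable conditions, the second of which covers all the errors in their Section 4.2.

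Finally, $A=2s-4+(2\alpha-1)\lambda$ when $\lambda\ge1$, and $A=2s-9/2+(2\alpha-1/2)\lambda$ when $\lambda<1$. Hence $A>0$ whenever $\lambda\ge1/(4\alpha-1)$ or $s\ge9/4$.

## 5 Examples

Take the usual kernel. For $N(0,\sigma^2)$ errors we have $a=\sigma^2$, $\lambda=2$ and $A=2s+6$, so
$$r_n=\frac{(s+3)^2\sigma^{2s-4}Q}{12\,\theta_0}\,\frac{(\log\log n)^2}{(\log n)^{s+1}} .$$
For Cauchy errors, $r_n\asymp(\log\log n)^2/(\log n)^{2s-1}$. In both cases Theorem 3 applies to the original criterion, without debiasing. For Laplace errors $\beta=2$, and the rate $n^{-1/2}$ is attainable exactly when $s\ge25/4$.

Plug-in rules aim at the minimizer $h_A$ of $\kappa^2\theta h^4+V(h)/n$, which solves $v(h_A)/n=4\kappa^2\theta$. Fix $f_X\in\mathcal F$ with $s>3$. Since $m(u)=4\kappa^2-6\kappa\Psi''(0)u^2+o(u^2)$, dominated convergence gives
$$v(h_A)/n-b(h_A)\sim6\kappa\Psi''(0)h_A^2\int t^6p ,$$
and $\Psi''(0)=6$ for the usual kernel. For supersmooth errors, Lemma A.4 and (A.5) below then give $|h_A/h_n-1|\asymp(\log n)^{-1-2/\lambda}$, which is of larger order than $r_n$. So the plug-in bandwidth is not rate optimal even when $\theta$ is known.

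These statements are asymptotic, and we make no finite-sample claim for the threshold in (3.2). We do not treat the case $A\le0$, nor adaptation to $s$ for ordinary smooth errors.

## A Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Preliminary lemmas

For a bounded, even, real function $\omega$ with compact support, put
$$\sigma^2(\omega)=\frac1{n^2}\min\Big\{\Big(\int|\omega|w\Big)^2,\int\omega^2w^2\Big\}+\frac1n\min\Big\{\Big(\int|\omega|\sqrt{pw}\Big)^2,\int\omega^2pw\Big\}.$$
This quantity is monotone in $|\omega|$. A similar minimum of two variance bounds appears in Butucea and Tsybakov (2008).

**Lemma A.1.** *We have $0\le\widehat p_0-\widehat p_1\le w/(n-1)$. For either version of $\widehat p$ and $\omega\ge0$,*
$$\mathrm E\int\omega|\widehat p-p|\le C\Big\{W+\Big(W\int\omega p\Big)^{1/2}\Big\},\qquad W=\frac1n\int\omega w. \tag{A.1}$$
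*If $f_X\le C$, then $\mathrm E\{\int\omega(\widehat p_1-p)\}^2\le C\sigma^2(\omega)$ for $\omega$ of any sign.*

*Proof.* First, $\widehat p_0-\widehat p_1=w(1-|\widehat\varphi_n|^2)/(n-1)$.

Next, $\widehat p_1(t)$ is a U-statistic with mean $p(t)$ and kernel $w(t)\cos\{t(Y_1-Y_2)\}$. The variance of a U-statistic of degree two is at most $C/n^2$ times the second moment of its kernel, plus $C/n$ times the second moment of the conditional mean of the kernel given $Y_1$. Here that conditional mean is bounded by $w|\varphi_Y|=\sqrt{pw}$. Thus $\mathrm E|\widehat p-p|\le C\{w/n+\sqrt{pw/n}\}$ pointwise, and the Cauchy–Schwarz inequality gives (A.1).

Finally, $\int\omega\widehat p_1$ has kernel $\int\omega we^{it(Y_1-Y_2)}dt$, with conditional mean $\int\omega w\overline{\varphi_Y}e^{itY_1}dt$. Bound each second moment either by the squared supremum, or by Parseval's identity and $f_Y\le C$. □

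Condition B is assumed in Lemmas A.2–A.5. Let $m_1(u)=um'(u)$.

**Lemma A.2.** *The functions $m$ and $q$ are even, positive on $(0,1)$ and zero on $[1,\infty)$. The ratio $q(u)/u^2$ is nonincreasing on $(0,\infty)$, and*
$$|m(u)-4\kappa^2|+|m_1(u)|+q(u)\le C\min(u^2,1).$$
*As $u\uparrow1$,*
$$m(u)\sim2\alpha c_K(1-u)^{\alpha-1},\qquad m_1(u)=O\{(1-u)^{\alpha-2}\},$$
$$q(u)\sim2\alpha c_K^2(1-u)^{2\alpha-1},\qquad -uq'(u)\sim2\alpha(2\alpha-1)c_K^2(1-u)^{2\alpha-2}.$$
*Uniformly on $\mathcal F$, $\int(1+t^4)p$ and $\sup f_X$ are bounded, and $B(h)\asymp\min(h^4,1)$. Moreover $b(h)\to4\kappa^2\theta$ and $hb'(h)\to0$ as $h\to0$.*

*Proof.* With $y=u^2$ we have $m(u)=-4\Psi'(y)\{1-\Psi(y)\}/y$ and $q(u)=-2y(\Psi^2)'(y)$. Both $\Psi'(y)$ and $\{1-\Psi(y)\}/y=-\int_0^1\Psi'(xy)\,dx$ are bounded and Lipschitz. The claims on $m$ and $q$ follow from these formulas and Condition B.

On $\mathcal F$, summation over dyadic intervals gives $\int_{|t|>r}|t|^\gamma p\le Cr^{\gamma-2s}$ for $0\le\gamma<2s$. This bounds $\int(1+t^4)p$, and hence $\sup f_X$ by Fourier inversion. It also shows that $\int t^4\min(h^2t^2,1)p\to0$ uniformly, which proves the claims on $b$. Lastly, $\{1-k(u)\}^2\asymp\min(u^4,1)$, and $\int_{|t|\le r_0}t^4p\ge\theta_0/2$ for a fixed $r_0$. This gives the order of $B$. □

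**Lemma A.3.** *We have $v(h)\ge ch^{-5}$ and $\psi(h):=-hv'(h)/v(h)\ge2$. The set $H_n$ is an interval shrinking to $0$, on which $1/(nh^2)\le Cn^{-3/5}$. The following hold uniformly on $H_n$.*

*(i) For ordinary smooth errors, $h\asymp n^{-1/(2\beta+5)}$ and $\psi(h)\le C$.*

*(ii) For supersmooth errors, $hT\to1$, $\psi(h)\sim1/d$ and*
$$\log w(1/h)=\log n+(2\alpha\lambda-5)\ell+O(1).$$

*Hence the length $L_n$ of $\log H_n$ is $O(1)$ in case (i) and $O(d)$ in case (ii).*

*Proof.* The general claims hold because $w\ge1/(2\pi)$ and $h^2v(h)$ is nonincreasing. Also,
$$\psi(h)=4-\frac{\int ht\,q'(ht)w(t)\,dt}{\int q(ht)w(t)\,dt}.$$
In case (i), the denominator is of exact order $h^{-2\beta-1}$ and the numerator is at most of this order.

In case (ii), put $d_x=1/(a\lambda x^\lambda)$. As $x\to\infty$, $w\{x(1-d_xz)\}/w(x)\to e^{-z}$. This ratio is at most $e^{-cz}$ for $0\le z\le1/d_x$. To see this, integrate $(\log w)'$ for arguments in $[x/2,x]$, and use $w(t)\le w(x/2)$ for $0\le t\le x/2$. So, if $\chi$ is bounded and $\chi(u)\sim\chi_0(1-u)^\gamma$ as $u\uparrow1$, with $\gamma\ge0$, dominated convergence gives
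$$\int_0^x\chi(t/x)w(t)\,dt\sim\chi_0\,\Gamma(\gamma+1)\,x\,d_x^{\gamma+1}w(x). \tag{A.2}$$
With Lemma A.2 this yields $v(1/x)\asymp x^{5-2\alpha\lambda}w(x)$ and $\psi(1/x)\sim1/d_x$. If $1/x\in H_n$, then $v(1/x)\asymp n$. Therefore $ax^\lambda\sim\log n$, and (ii) follows. □

**Lemma A.4.** *Let $F=v/n-b$. If $h,h'\in H_n$ and $F(h),F(h')\to0$, then*
$$\log(h'/h)=\{F(h)-F(h')\}/S_n,$$
*with $S_n$ as in Proposition 1.*

*Proof.* We have $v/n=4\kappa^2\theta+o(1)$ at $h$ and $h'$, and by monotonicity also between them. There,
$$-xF'(x)=\psi(x)v(x)/n-xb'(x)=\{4\kappa^2\theta+o(1)\}\psi(x).$$
Integrate with respect to $dx/x$ and use Lemma A.3. □

For a bounded symmetric set $I$, put $G_I(h)=\int_It^4m(ht)(\widehat p_1-p)\,dt$.

**Lemma A.5.** *Let $f_X\in\mathcal F$, $1\le x_1\le x_2$ and $I\subset[-x_2,x_2]$. Suppose that either $x_1=1$, or $|t|\ge x_1$ on $I$. Then*
$$\mathrm E\sup_{h\le1}|G_I(h)|\le C\{1+\log(x_2/x_1)\}\,\sigma(t^41_I). \tag{A.3}$$
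*With $\bar m(t)=\sup_{h\in H_n}m(ht)+L_n\sup_{h\in H_n}|m_1(ht)|$,*
$$\mathrm E\sup_{h\in H_n}|G_I(h)|\le C\sigma(t^4\bar m1_I). \tag{A.4}$$

*Proof.* On an interval $[h_1,h_2]$ we have $\sup|G_I|\le|G_I(h_2)|+\int_{h_1}^{h_2}|G_I'|$. By Lemma A.1,
$$\mathrm E|hG_I'(h)|\le C\sigma\{t^4m_1(ht)1_I\}.$$
This gives (A.4). For (A.3), note that on $I$ we have $|m_1(ht)|\le C\min(h^2x_2^2,1)$, and $m_1(ht)=0$ when $1/x_1<h\le1$. □

The last lemma builds the alternatives for the lower bounds. Random-sign perturbations of this kind are standard for quadratic functionals; see Bickel and Ritov (1988), Hall and Marron (1991) and Butucea (2007).

**Lemma A.6.** *Fix $\delta>0$. Let $t_n\to\infty$, $R\ge1$, $\mu>0$ and an integer $N\ge1$ depend on $n$, and put $U=[t_n,t_n+2N/R]$. Suppose that*
$$\mu NR\to0,\qquad \mu(t_n+2N/R)^{2s}\le Q,\qquad |\varphi_Z'|\le CR|\varphi_Z|\ \text{ on }U.$$
*For large $n$ there are densities $f_0$ and $f_\xi$, $\xi\in\{-1,1\}^N$, in $\mathcal F$ with the following properties. Subscripts on $p$ refer to these densities.*

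*(a) $\theta(f_0)\le(1+\delta)\theta_0$, and $p_0$ vanishes outside a fixed interval $[-r_1,r_1]$.*

*(b) $p_\xi-p_0$ is nonnegative, does not depend on $\xi$, is supported in $U\cup(-U)$ and has integral $\mu$.*

*(c) If $P_0$ is the law of the sample under $f_0$ and $\bar P$ is the average of the laws under the $f_\xi$, then*
$$1+\chi^2(\bar P,P_0)\le\exp\Big\{\frac{Cn^2\mu^2R^2}{N\min_Uw^2}\Big\}.$$

*Proof.* Take $f\in\mathcal F$ with $\theta(f)>\theta_0$. Dilation by a factor $z>1$ multiplies $\theta$ by $z^{-5}$ and $\|f\|_s^2$ by $z^{-2s-1}$. After a suitable dilation, followed by convolution with a narrow Fejér density, we obtain a density $f_1$ with compactly supported characteristic function such that
$$\theta_0<\theta(f_1)<(1+\delta)\theta_0,\qquad\|f_1\|_s^2<Q.$$

Let $f_\star$ be the average of the density $(1-\cos x)/(\pi x^2)$ and its translate by $\pi$. Then $f_\star(x)\ge c/(1+x^2)$, and its characteristic function vanishes outside $[-1,1]$. Put $f_{\star,R}(x)=f_\star(x/R)/R$ and
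$$f_0=(1-\eta)f_1+\eta f_{\star,R}.$$
Both $\|\cdot\|_s$ and $\theta^{1/2}$ are seminorms, and they are bounded on $\{f_{\star,R}:R\ge1\}$. So for any sufficiently small fixed $\eta>0$, (a) holds, $\theta(f_0)>\theta_0$ and $\|f_0\|_s^2\le Q_1<Q$, uniformly in $R$.

Let $e$ be a real even Schwartz function with $\int e^2=2$, whose Fourier transform is supported in $[-1,1]$. Define
$$e_j(x)=\Big(\frac{\mu}{NR}\Big)^{1/2}e\Big(\frac xR\Big)\cos\Big\{\Big(t_n+\frac{2j-1}R\Big)x\Big\},\qquad f_\xi=f_0+\sum_{j=1}^N\xi_je_j .$$
The Fourier transforms of the $e_j$ have essentially disjoint supports in $U\cup(-U)$. Moreover $\int e_j=0$ and $\int e_j^2=\mu/N$. This gives (b).

Since $\sum_j|e_j|\le C(\mu NR)^{1/2}f_{\star,R}$, each $f_\xi$ is a density for large $n$, and $\theta(f_\xi)\ge\theta(f_0)$. The quantity $r^{2s}\int_{|t|>r}p_\xi$ is at most $Q_1+r_1^{2s}\mu$ for $r\le r_1$, and at most $\mu(t_n+2N/R)^{2s}$ for $r>r_1$. Thus $f_\xi\in\mathcal F$.

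For (c), let $\tilde f_0$ and $\tilde e_j$ be the convolutions of $f_0$ and $e_j$ with the law of $Z$. A fixed bounded interval carries half of that law, so $\tilde f_0(y)\ge c/\{R(1+y^2/R^2)\}$. Let $\mathbf G$ be the matrix with entries $\int\tilde e_i\tilde e_j/\tilde f_0$. For $x\in\mathbb R^N$, let $\Phi$ be the Fourier transform of $\sum_jx_j\tilde e_j$. Parseval's identity, the disjointness of the supports and the bound on $\varphi_Z'$ give
$$x^\top\mathbf Gx\le CR\int\big(|\Phi|^2+R^{-2}|\Phi'|^2\big)\le\frac{C\mu R}{N\min_Uw}\,|x|^2 .$$
For independent uniform sign vectors $\xi$ and $\xi'$, the inequality $\cosh z\le e^{z^2/2}$ yields
$$1+\chi^2(\bar P,P_0)=\mathrm E(1+\xi^\top\mathbf G\xi')^n\le\mathrm E\,e^{n\xi^\top\mathbf G\xi'}\le\mathrm E\,e^{n^2|\mathbf G\xi|^2/2}\le e^{n^2N\|\mathbf G\|^2/2}.$$
The two displays prove (c). □

### A.2 Proof of Proposition 1

We have $\sup_h|M(h;p^*)-M(h;p)|\le C\delta_0$. Also $M(h;p)\ge B(h)\ge c\min(h^4,1)$ and $\inf_hM(h;p)\to0$. The function $M(\cdot;p^*)$ is continuous and tends to infinity at $0$. Hence it has a minimizer with probability tending to one, and $h^*=o_P(1)$.

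Its derivative vanishes at $h^*$, so
$$\frac{v(h^*)}n=b^*(h^*)+\frac1{n(h^*)^4}\int q(h^*t)p^*(t)\,dt .$$
The last term is at most $C(1+\delta_0)/\{n(h^*)^2\}$ in absolute value. As $v(h)\ge ch^{-5}$, this is $o_P\{v(h^*)/n\}$. Since $b^*(h^*)=4\kappa^2\theta+o_P(1)$, we get $h^*\in H_n$ with probability tending to one. The last term is then $O_P(n^{-3/5})$ by Lemma A.3. The same argument applies with $p^*=p$. Thus
$$F(h^*)=b^*(h^*)-b(h^*)+O_P(n^{-3/5}),\qquad F(h_n)=O(n^{-3/5}), \tag{A.5}$$
and Lemma A.4 gives (4.1). □

### A.3 Proof of Theorem 1

*Proof of (i).* Let $\Delta=\int(1+t^4)|p^*-p|$. Apply (A.1) with $\omega=(1+t^4)|\varphi_L(gt)|^2$, for which $W\to0$ by (A3). By dominated convergence, $\int(1+t^4)\big||\varphi_L(gt)|^2-1\big|p\to0$. Hence $\mathrm E\Delta\to0$. Since $\{1-k(u)\}^2\le C\min(u^4,1)$,
$$|\mathrm{MISE}^*(h)-\mathrm{MISE}(h)|\le C\Delta\{\min(h^4,1)+1/n\}.$$

The function $B$ is continuous and positive. It satisfies $B(h)\sim\kappa^2\theta h^4$ at $0$ and tends to $\int p$ at infinity. So $B(h)\ge c\min(h^4,1)$. Furthermore, $\int k^2(ht)(w-p)$ is nonnegative and tends to infinity as $h\to0$. Therefore
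$$\mathrm{MISE}(h)\ge c\{\min(h^4,1)+1/n\},$$
and (i) follows. It follows in turn that the minimizers exist with probability tending to one, that they tend to $0$ in probability, and that $\mathrm{MISE}(h_n^*)/\mathrm{MISE}(h_n)\to1$ in probability.

*Proof of (ii) under convexity.* The function $x\mapsto V(\sqrt x)$ is convex. Let $x_0$ minimize $M_0(x)=\kappa^2\theta x^2+V(\sqrt x)/n$. Then $x_0\to0$, and
$$M_0(x)-M_0(x_0)\ge\kappa^2\theta(x-x_0)^2 .$$
The number $-2\kappa^2\theta nx_0$ is a subgradient of $V(\sqrt{\cdot})$ at $x_0$. It is therefore at most $\{V(1)-V(\sqrt{x_0})\}/(1-x_0)$, which tends to $-\infty$. Hence $1/n=o(x_0)$.

Since $|1-k^2(u)|\le Cu^2$, we have, as $x\to0$,
$$\Big|\mathrm{MISE}^*(\sqrt x)+\frac1n\int p^*-M_0(x)\Big|\le\{C\Delta+o(1)\}x^2+C(1+\Delta)\frac xn .$$
Comparing the values at $x^*=(h_n^*)^2$ and at $x_0$ gives $(x^*-x_0)^2=o_P\{(x^*)^2+x_0^2\}$. Thus $x^*/x_0\to1$ in probability. The same argument with $p^*=p$ gives $h_n^2/x_0\to1$.

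*Proof of (ii) under regular variation.* Let $\gamma\ge0$ be the index of $w$. Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) and dominated convergence give
$$V(h)\sim h^{-1}w(1/h)\int k^2(u)|u|^\gamma du\qquad(h\to0).$$
Let $h_0$ be the smallest solution of $V(h_0)=nh_0^4$. Then $h_0\to0$ and, locally uniformly in $z>0$,
$$\mathrm{MISE}(zh_0)/h_0^4\to\kappa^2\theta z^4+z^{-\gamma-1}.$$
The limit has a unique minimizer $z_0$. Large $z$ are excluded by $B(h)\ge c\min(h^4,1)$. Small $z$ are excluded by Potter's bound $V(zh_0)\ge z^{-1/2}V(h_0)/2$, valid for $z\le1$ and large $n$. So every sequence with $\mathrm{MISE}(h)/\mathrm{MISE}(h_n)\to1$ satisfies $h/h_0\to z_0$. This applies to $h_n$ and, in probability, to $h_n^*$. □

### A.4 Proof of Theorem 2

Put $\bar\tau=\min\{\tau,n^{1/(2\beta+5)}\}$. Then $n=\tau^{2s+2\beta+1/2}$ and $\rho_n\asymp\bar\tau^{2\beta+9/2}/n+n^{-1/2}$.

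*Proof of (i).* For $x\ge2$, dyadic summation gives
$$\sigma^2(t^41_{[-x,x]})\le C\Big\{\frac{x^{4\beta+9}}{n^2}+\frac1n+\frac{x^{8+2\beta-2s}\log x}n\Big\}.$$
The ratio of the third term to the first is $nx^{-2s-2\beta-1}\log x$. It tends to $0$ both for $x\asymp\tau$ and for $x\asymp n^{1/(2\beta+5)}$.

Let $I=[-\tau,\tau]$, so that
$$b^*(h)-b(h)=G_I(h)-\int_{|t|>\tau}t^4m(ht)p(t)\,dt .$$
By (A.3), $\mathrm E\delta_1\le C(\tau^{4-2s}+n^{-1/2})\log\tau\to0$. Next apply (A.1) with $\omega=(1+t^2)1_I$, for which $W\le C\tau^{5/2-2s}$. This gives $\mathrm E\delta_0\to0$.

The function $\bar m$ is bounded and vanishes for $|t|>Cn^{1/(2\beta+5)}$. So (A.4) gives $\sup_{H_n}|G_I|=O_P(\rho_n)$. If $s\ge9/4$, the integral over $|t|>\tau$ is $O(\tau^{4-2s})=O(\rho_n)$. If $s<9/4$, it vanishes on $H_n$ for large $n$, because $h\tau\to\infty$ there. Proposition 1 completes the proof.

*Proof of (ii).* Suppose first that $s\le\beta+17/4$. Apply Lemma A.6 with
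$$R=1,\qquad t_n=c_0\bar\tau,\qquad N=\lceil t_n\rceil,\qquad\mu=c_1t_n^{2\beta+1/2}/n .$$
Choose $c_0\le1$ so small that $ht\le1/2$ for $h\in H_n$ and $t\in U$. Since $\mu t_n^{2s}\le c_1$, the hypotheses of the lemma hold for small $c_1$. The exponent in (c) is at most $Cc_1^2$. So for small $c_1$ the total variation distance between $\bar P$ and $P_0$ is at most $1/4$.

Use Proposition 1 with $f_X=f_0$ and $p^*=p_\xi$. Then $\delta_0+\delta_1\le C\mu t_n^4\to0$, and $b^*-b\asymp\mu t_n^4\asymp\rho_n$ on $H_n$. Hence $\log\{h_n(f_0)/h_n(f_\xi)\}\ge c_2\rho_n$ for all $\xi$.

With $c=c_2/3$ and $n$ large, the event $\mathcal A=\{|\tilde h/h_n(f_0)-1|\le c\rho_n\}$ implies $|\tilde h/h_n(f_\xi)-1|>c\rho_n$ for every $\xi$. Since $P_0(\mathcal A^c)+\bar P(\mathcal A)\ge3/4$, the claim follows.

Now let $s>\beta+17/4$. Use the densities $f^\eta=(1-\eta)f_1+\eta f_\star$ from the proof of Lemma A.6, translating $f_1$ if necessary so that $f_1\ne f_\star$. They lie in $\mathcal F$ for all small $\eta>0$, and $\theta(f^\eta)$ is a nonconstant quadratic in $\eta$. Fix a small $\eta$ at which its derivative is nonzero, and put $\eta'=\eta+c_1n^{-1/2}$.

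The $\chi^2$ divergence for one observation is at most $c_1^2/(n\eta^2)$. So the total variation distance between the two sample laws is at most $1/4$ for small $c_1$. On $H_n$ the two functions $b$ differ by
$$c_1n^{-1/2}\{4\kappa^2\partial_\eta\theta(f^\eta)+o(1)\}.$$
Proposition 1 and the same testing argument conclude the proof. □

### A.5 Proof of Theorem 3

Put
$$D_n=2\alpha c_KQ\,T^{4-2s}(A\ell d)^{\alpha-1}.$$
Since $\ell\sim\lambda^{-1}\log\log n$, we have $dD_n/(4\kappa^2\theta_0)\sim2r_n$. Also $n^{-3/5}=o(D_n)$. Define
$$j_0=\lfloor2s\ell-\log\ell\rfloor,\qquad j_1=\lceil2s\ell+3\log\ell\rceil,\qquad j_2=\lceil2s\ell+5\log\ell\rceil .$$

Uniformly in $j\le J+1$ we have $\tau_j\sim T$, and $(\log w)'(t)\sim1/(Td)$ whenever $t\sim T$. Hence $\tau_j-\tau_{j+1}\sim Td\asymp T^{1-\lambda}$. By Lemma A.3, for $h\in H_n$,
$$\log w(1/h)-\log w(\tau_j)=j-2s\ell+A\ell+O(1).$$
As $A>0$, it follows that, uniformly in $h\in H_n$ and $j_0\le j\le J+1$,
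$$1-h\tau_j\sim(j-2s\ell+A\ell)\,d. \tag{A.6}$$
In particular, $0<1-h\tau_j\le Cjd$ in this range, and $1-h\tau_j\sim A\ell d$ for $j_0\le j\le j_2$.

*Proof of (i).* We give the proof for $\widehat p_1$ and treat $\widehat p_0$ at the end.

*Step 1: the pilot.* Let $\mu_j=\int_{I_j}p$, so that $\mu_j\le CT^{-2s}$. The length of $I_j$ is of order $T^{1-\lambda}$, and $w\le nT^{-\zeta}e^{-j}$ on $I_j$. The definition of $\zeta$ and the Cauchy–Schwarz inequality give
$$\sigma^2(1_{I_j})\le C(e^{-2j}+\mu_je^{-j}). \tag{A.7}$$
By Chebyshev's inequality, with probability at least $1-CJ/\ell^3\ge1-C/\ell$, we have for all $j\le J$
$$\Big|\int_{I_j}\widehat p_1-\mu_j\Big|\le\ell^{3/2}\{e^{-j}+(\mu_je^{-j})^{1/2}\}\le\mu_j/4+2\ell^3e^{-j}.$$
We work on this event, with $n$ large. If $\widehat\jmath<J$, then $\ell^4e^{-\widehat\jmath}/2\le\mu_{\widehat\jmath}\le CT^{-2s}$. Together with the definition of $\widehat\jmath$, this gives
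$$\widehat\jmath\ge j_1,\qquad \mu_j\le2\ell^4e^{-j}\quad\text{for }j<\widehat\jmath. \tag{A.8}$$
With $I_\infty=[-\tau_{J+1},\tau_{J+1}]$, write
$$b(h)-b^*(h)=\int_{|t|>\tau_{\widehat\jmath}}t^4m(ht)p(t)\,dt-G_{I_\infty}(h)-\sum_{j=\widehat\jmath}^JG_{I_j}(h). \tag{A.9}$$

*Step 2: the stochastic terms.* Apply (A.1) with $\omega=t^41_{I_\infty}$, for which $W\le CT^{5-\zeta}e^{-\ell^2}$. This shows that $\mathrm E\sup_h|G_{I_\infty}(h)|$ is smaller than any negative power of $T$. By (A.3) and (A.7),
$$\sum_{j=j_1}^J\mathrm E\sup_{h\le1}|G_{I_j}(h)|\le CT^4\sum_{j\ge j_1}(e^{-j}+T^{-s}e^{-j/2})\le CT^{4-2s}\ell^{-3/2}.$$
The integral in (A.9) is $O(T^{4-2s})$ uniformly in $h$. So $\delta_1=o_P(1)$.

Next apply (A.1) with $\omega=(1+t^2)1\{|t|\le\tau_{j_1}\}$. By (A.2), $W\le CT^{3-\lambda-\zeta-2s}\le CT^{5/2-2s}$. Since also $\int_{|t|>\tau_J}(1+t^2)p\to0$, we get $\delta_0=o_P(1)$.

By (A.6) and Lemmas A.2 and A.3, $\bar m\le C(jd)^{\alpha-1}$ on $I_j$ for $j_1\le j\le J$. Thus (A.4) gives
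$$\sum_{j=j_1}^J\mathrm E\sup_{H_n}|G_{I_j}|\le CT^4\sum_{j\ge j_1}(jd)^{\alpha-1}(e^{-j}+T^{-s}e^{-j/2})\le CD_n\ell^{-3/2}.$$

*Step 3: the omitted frequencies.* Let $h\in H_n$. The integral in (A.9) is nonnegative. For $|t|>\tau_{j_2}$, (A.6) and Lemma A.2 give
$$t^4m(ht)\le\{1+o(1)\}\,2\alpha c_KT^4(A\ell d)^{\alpha-1}.$$
The mass of $p$ on this set is at most $Q\tau_{j_2}^{-2s}$. These frequencies therefore contribute at most $\{1+o(1)\}D_n$.

The remaining omitted frequencies lie in the bands $I_j$ with $j_2\le j<\widehat\jmath$. By (A.8) they contribute at most
$$CT^4\sum_{j\ge j_2}(jd)^{\alpha-1}\ell^4e^{-j}\le CD_n/\ell .$$

Combining Steps 2 and 3, uniformly on $H_n$,
$$-o_P(D_n)\le b-b^*\le D_n+o_P(D_n).$$
Proposition 1 and $\theta\ge\theta_0$ now give (i).

If $\lambda\ge1$, then $\zeta=1-\lambda$, and Lemma A.1 gives $\int_{I_j}|\widehat p_0-\widehat p_1|\le Ce^{-j}$. Such a term is already present in each of the bounds on the bands, and (A.1) holds for both versions. So the proof also covers $\widehat p_0$.

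*Proof of (ii).* Apply Lemma A.6 with
$$t_n=\tau_{j_0},\qquad R=T^{(\lambda-1)_+},\qquad N=\lceil T^{(1-\lambda)_+}\rceil,\qquad\mu=Q(t_n+2N/R)^{-2s}.$$
Then $N/R\asymp Td$, $\mu\sim QT^{-2s}$ and $\mu NR=O(T^{1-2s})$, so the hypotheses hold. Moreover $R/\sqrt N\asymp T^{-\zeta}$ and $\min_Uw\ge nT^{-\zeta-2s}\ell$. The exponent in (c) is therefore $O(\ell^{-2})$, and the total variation distance between $\bar P$ and $P_0$ tends to $0$.

By (A.6), $1-ht\sim A\ell d$ uniformly in $t\in U$ and $h\in H_n$. Use Proposition 1 with $f_X=f_0$ and $p^*=p_\xi$. Then $\delta_0+\delta_1=O(T^{4-2s})$ and $b^*-b\sim D_n$ on $H_n$. Hence, for all $\xi$,
$$\log\frac{h_n(f_0)}{h_n(f_\xi)}\sim\frac{dD_n}{4\kappa^2\theta(f_0)}\ge\frac{2+o(1)}{1+\delta}\,r_n. \tag{A.10}$$

Choose $\delta$ with $1/(1+\delta)>1-\varepsilon/2$. For large $n$, the event $\mathcal A=\{|\tilde h/h_n(f_0)-1|\le(1-\varepsilon)r_n\}$ implies $\tilde h/h_n(f_\xi)-1>(1-\varepsilon)r_n$ for all $\xi$. Since $P_0(\mathcal A^c)+\bar P(\mathcal A)\ge1-o(1)$, (ii) follows.

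*Proof of (iii).* Keep the same densities. By Lemma A.6(a), $f_0\in\mathcal F(s',Qr_1^{2s'-2s},\theta_0)$ for all large $n$. So $\log\{\tilde h/h_n(f_0)\}=o_P(r_n)$ under $P_0$, and therefore also under $\bar P$. By (A.10), the event
$$\{\tilde h/h_n(f_\xi)-1>(2-\varepsilon)r_n\ \text{ for all }\xi\}$$
has $\bar P$-probability tending to one. Its probability under at least one $f_\xi$ is no smaller than this average, which proves (iii). □

## References

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, **50**, 381–393.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*. Cambridge University Press.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *The Annals of Statistics*, **35**, 1907–1930.

Butucea, C. and Tsybakov, A.B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory of Probability and Its Applications*, **52**. arXiv:math/0409471.

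Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, **83**, 1184–1186.

Chiu, S.-T. (1991). Bandwidth selection for kernel density estimation. *The Annals of Statistics*, **19**, 1883–1905.

Delaigle, A. and Gijbels, I. (2001). Bootstrap bandwidth selection in kernel density estimation from a contaminated sample. Discussion Paper 0116, Institut de Statistique, Université catholique de Louvain. Published in *Annals of the Institute of Statistical Mathematics*, **56** (2004), 19–47. Numbering refers to the discussion paper.

Delaigle, A. and Gijbels, I. (2002). Estimation of integrated squared density derivatives from a contaminated sample. *Journal of the Royal Statistical Society B*, **64**, 869–886.

Delaigle, A. and Gijbels, I. (2004). Practical bandwidth selection in deconvolution kernel density estimation. *Computational Statistics & Data Analysis*, **45**, 249–267.

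Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, **19**, 1257–1272.

Fan, J. and Marron, J.S. (1992). Best possible constant for bandwidth selection. *The Annals of Statistics*, **20**, 2057–2070.

Hall, P. and Marron, J.S. (1991). Lower bounds for bandwidth selection in density estimation. *Probability Theory and Related Fields*, **90**, 149–173.

Hall, P., Marron, J.S. and Park, B.U. (1992). Smoothed cross-validation. *Probability Theory and Related Fields*, **92**, 1–20.

Hesse, C. (1999). Data-driven deconvolution. *Journal of Nonparametric Statistics*, **10**, 343–373.

Jones, M.C., Marron, J.S. and Park, B.U. (1991). A simple root $n$ bandwidth selector. *The Annals of Statistics*, **19**, 1919–1932.

Kent, D. (2024). Stabilized cross-validation of smoothness in density deconvolution. arXiv:2401.01478.

Stefanski, L.A. and Carroll, R.J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21**, 169–184.

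van Es, B. and Uh, H.-W. (2005). Asymptotic normality of kernel-type deconvolution estimators. *Scandinavian Journal of Statistics*, **32**, 467–483.

Youndjé, É. and Wells, M.T. (2002). Least squares cross-validation for the kernel deconvolution density estimator. *Comptes Rendus Mathématique*, **334**, 509–513.
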